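# Pseudo-Gaussian testing for principal components without fourth moments: a dimension threshold at small levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kurtosis-corrected chi-square test for the leading eigenvector of an elliptical scatter matrix is known to be asymptotically valid under finite fourth moments. We determine how far this assumption can be relaxed, in fixed dimension $k$ and for a simple leading eigenvalue. If $k\le4$, finite variances suffice at all levels below an absolute constant $\alpha_0>0$, which we do not evaluate; finite moments of all orders below two do not suffice. If $k\ge5$, finite moments of all orders below four do not suffice at any level $\alpha\le0.1$. The worst-case asymptotic size is then $\alpha^{1/v_k+o(1)}$ as $\alpha\to0$, with an explicit $v_k>1$. Under the Student $t_3$ law, the test is valid at all sufficiently small levels if and only if $k\le6$. We also treat the test for the share of variance in the first $q$ components, assuming an eigengap at $q$. It is valid under finite variances, at all sufficiently small levels and for all null shares and spectra, if and only if $q=k-1$ and $k\le4$. The positive worst-case results rest on a Gaussian tail inequality, with constant one, for arbitrarily weighted sums.

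## 1. Introduction

This section describes the problem, the results and the earlier work with few technicalities. Readers who want only the statistical conclusions may continue with Sections 2 and 4–6. The probabilistic inequality behind them, in Section 3.2, can be read on its own.

### 1.1. Pseudo-Gaussian tests for principal components

Let $X_1,\dots,X_n$ be an elliptical sample in $\mathbb R^k$, $k\ge2$. Its scatter matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_k>0$ and eigenvectors $\beta_1,\dots,\beta_k$. Hallin, Paindaveine and Verdebout (2010), henceforth HPV, study two problems:

(a) testing $\mathcal H_0^\beta:\beta_1=\pm\beta^0$, for a given unit vector $\beta^0$;

(b) testing $\mathcal H_0^\Lambda:\sum_{j>q}\lambda_j=p\sum_j\lambda_j$, for given $p$ and $q$, against smaller values of the left-hand side.

Write $S$ for the empirical covariance matrix (divisor $n$), and $\lambda_{j;S},\beta_{j;S}$ for its eigenvalues and eigenvectors. The Gaussian tests of Anderson (1963) are made robust by a kurtosis correction; see Shapiro and Browne (1987). We use the same estimator as HPV throughout:
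$$
1+\hat\kappa:=\frac1{nk(k+2)}\sum_{i=1}^n\hat d_i^{\,4},\qquad \hat d_i^{\,2}:=(X_i-\bar X)'S^{-1}(X_i-\bar X).
$$
For problem (a), the statistic of Tyler (1981, 1983) and its variant in HPV are
$$
Q_{\rm Tyler}:=\frac n{1+\hat\kappa}\big(\lambda_{1;S}\,\beta^{0\prime}S^{-1}\beta^0+\lambda_{1;S}^{-1}\,\beta^{0\prime}S\beta^0-2\big),\qquad
Q_{\mathcal N*}:=\frac n{1+\hat\kappa}\sum_{j=2}^k\frac{(\tilde\beta_j'S\beta^0)^2}{\lambda_{1;S}\lambda_{j;S}} .
$$
Here $(\beta^0,\tilde\beta_2,\dots,\tilde\beta_k)$ is the Gram–Schmidt orthonormalization of $(\beta^0,\beta_{2;S},\dots,\beta_{k;S})$. Below, $Q$ stands for either statistic, and the test rejects when $Q>\chi^2_{k-1,1-\alpha}$. For problem (b), the test of Davis (1977) rejects when
$$
T:=\Big(\frac n{1+\hat\kappa}\Big)^{1/2}\frac{p\sum_{j\le q}\lambda_{j;S}-(1-p)\sum_{j>q}\lambda_{j;S}}{\big(2p^2\sum_{j\le q}\lambda_{j;S}^2+2(1-p)^2\sum_{j>q}\lambda_{j;S}^2\big)^{1/2}}
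$$
exceeds the normal quantile $z_{1-\alpha}$. Our sign convention is opposite to that of HPV.

HPV (Propositions 5.1 and 5.2) prove that these *pseudo-Gaussian* tests have asymptotic level $\alpha$ under finite fourth moments. The extension to weakly identified eigenvectors by Paindaveine, Remy and Verdebout (2020) keeps that assumption. HPV give the loss of validity under heavier tails as a main reason for turning to ranks.

We show that whether validity is actually lost depends on the dimension. For problem (a), with $\lambda_1>\lambda_2$, the worst-case asymptotic size is as follows.

| Moments assumed finite | $k\le4$ | $k\ge5$ |
|---|---|---|
| order four (known) | $\alpha$ | $\alpha$ |
| all orders below four, or just order two | $\alpha$, for $\alpha\le\alpha_0$ | larger than $\alpha$, for every $\alpha\le0.1$ |
| all orders below two | $1$ | $1$ |

At small levels, the moment order that the test needs is therefore exactly two for $k\le4$, and exactly four for $k\ge5$. Our proof gives no numerical value for $\alpha_0$, and we do not claim that $\alpha_0\ge0.05$.

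### 1.2. Self-normalized sums and Gaussian tails

When fourth moments are infinite, $\hat\kappa$ diverges, but it continues to act as a self-normalizer. Under finite variances, $Q$ behaves like the squared norm of a randomly weighted sum of copies of a bounded vector. Each coordinate of that vector is proportional to $U_1U_2$, with $U$ uniform on the unit sphere. Its kurtosis is
$$
\frac{9k(k+2)}{(k+4)(k+6)},
$$
which is below the Gaussian value 3 exactly when $k\le4$.

A small kurtosis does not by itself control tail probabilities, because the weights can be very unbalanced. We prove that, beyond a threshold free of the weights, the tail of the sum lies below the Gaussian tail, with no multiplicative constant.

The idea that self-normalization makes a test conservative goes back to Efron (1969). The closest results we know are the following.

- Pinelis (1994) bounds the tail of a self-normalized Hotelling statistic under sign symmetry by a constant multiple of the chi-square tail. The constant is larger than one.
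- He, Tkocz and Wyczesany (2023) find the best such constant, over all thresholds, for weighted sums of uniform variables.
- Bakirov and Székely (2006) prove exact conservativeness of Student's test at small levels for Gaussian scale mixtures.
- Bobkov and Götze (2025) use strict subgaussianity to show that the density of an equally weighted sum is at most $1+o(1)$ times the normal density.

None of these gives the weight-free inequality with constant one that validity requires here. Our treatment of regularly varying tails adapts the transform method of Logan, Mallows, Rice and Shepp (1973); see also Shao (1997). The counterexamples use lacunary mixtures, as in Doeblin's theory of partial attraction.

### 1.3. Outline of the paper

Section 2 collects the assumptions. Section 3 gives the asymptotic representation, the tail inequality and a general lower bound on the size. Sections 4 and 5 apply them to eigenvectors and eigenvalues. Section 6 returns to the comparison with rank-based tests. All proofs are in the Appendix.

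### 1.4. Notation

We write $|\cdot|$ for the Euclidean norm, $e_1$ for the first canonical basis vector and $(x)_j:=x(x+1)\cdots(x+j-1)$. The vector $Z$ is standard normal, with density $\phi$. A vector $w$ of *weights* has nonnegative entries and satisfies $\sum_iw_i^2=1$.

## 2. Main assumptions

### 2.1. Elliptical densities

Let $\Sigma=\beta\Lambda\beta'$ be the spectral decomposition of the scatter matrix. We assume that
$$
X_i=\theta+d_i\,\beta\Lambda^{1/2}U_i,\qquad i=1,\dots,n. \tag{2.1}
$$
The $U_i$ are uniform on the unit sphere of $\mathbb R^k$, the $d_i>0$ have a common absolutely continuous law $G$, and all these variables are independent. The parameters $\theta$, $\Sigma$ and $G$ are unknown.

Denote by $\mathcal G^2$ the class of laws $G$ with $\mathrm Ed^2<\infty$. Denote by $\mathcal G_a^{r-}$ the class of laws with a smooth positive density, finite moments of all positive orders below $r$, and finite Fisher information for the location and scale of $X_i$. After standardization, the corresponding radial densities belong to the class $\mathcal F_a$ of HPV.

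### 2.2. Null hypotheses and asymptotic size

**Assumption (A).** In problem (a), $\lambda_1>\lambda_2$. In problem (b), $\lambda_q>\lambda_{q+1}$.

These are Assumptions $(\mathrm A_1')$ and $(\mathrm A_q'')$ of HPV. For a fixed null $\Sigma$ satisfying (A), the *asymptotic size* of a test over a class $\mathcal G$ is
$$
\mathfrak s(\alpha;\mathcal G):=\sup_{G\in\mathcal G}\ \limsup_{n\to\infty}\ \mathrm P_{\Sigma,G}[\text{rejection at nominal level }\alpha],\qquad 0<\alpha<\tfrac12 .
$$

To treat both problems together, we attach to each a random vector $\xi\in\mathbb R^m$, a cone $\mathcal K$ and a critical value $t_\alpha$. Here $U=(U_1,\dots,U_k)'$ is a generic uniform vector on the sphere.

(a) $m=k-1$, $\ \mathcal K=\mathbb R^m$, $\ t_\alpha^2=\chi^2_{k-1,1-\alpha}$, and $\xi:=\sqrt{k(k+2)}\,U_1\,(U_2,\dots,U_k)'$.

(b) $m=1$, $\ \mathcal K=[0,\infty)$, $\ t_\alpha=z_{1-\alpha}$, and $\xi:=\sqrt{k(k+2)/2}\,\sum_j\mu_jU_j^2$.

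In (b), $\mu$ is the unit vector in the direction of
$$
\big(p\lambda_1,\dots,p\lambda_q,-(1-p)\lambda_{q+1},\dots,-(1-p)\lambda_k\big),
$$
so that $\sum_j\mu_j=0$ under the null. In both cases $\xi$ is bounded, with mean zero and identity covariance. With $\mathcal K_t:=\{y\in\mathcal K:|y|>t\}$, we have $\mathrm P[Z\in\mathcal K_{t_\alpha}]=\alpha$. Finally, put
$$
M(z):=\mathrm Ee^{z'\xi}\quad(z\in\mathbb C^m),\qquad v:=\sup_{x\in\mathcal K\setminus\{0\}}\frac{2\log M(x)}{|x|^2}\in[1,\infty).
$$

## 3. Self-normalized representation and Gaussian tail comparison

### 3.1. Asymptotic representation

Let $\xi_i$ be the copy of $\xi$ computed from the $i$th direction in (2.1), and define
$$
w_i:=\frac{d_i^2}{\big(\sum_ld_l^4\big)^{1/2}},\qquad Y_n:=\sum_{i=1}^nw_i\xi_i .
$$
The weights are independent of the $\xi_i$.

**Proposition 3.1.** *Let the null hypothesis and Assumption (A) hold, and let $G\in\mathcal G^2$. Then:*

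*(i) $Q=|Y_n|^2+o_{\rm P}(1)$ in problem (a), and $T=Y_n+o_{\rm P}(1)$ in problem (b);*

*(ii) if $\mathrm Ed^4=\infty$, part (i) remains true when $\beta\Lambda^{1/2}$ in (2.1) is perturbed by $O(n^{-1/2})$;*

*(iii) $Q$ is asymptotically $\chi^2_{k-1}$ if and only if $r\mapsto\mathrm E[d^4\,1\{d\le r\}]$ is slowly varying at infinity.*

Part (iii) is the analogue of the theorem of Giné, Götze and Mason (1997) on Student's statistic. It extends the chi-square limit to the $t_4$ law, but not to $t_\nu$ with $2<\nu<4$. For those laws the relevant question is whether the test is conservative.

### 3.2. A tail inequality with constant one

In the next result, $\xi$ is a general random vector.

**Proposition 3.2.** *Let $\xi\in\mathbb R^m$ have mean zero and identity covariance, with $|\xi|\le B$. Let $\mathcal K=\mathbb R^m$, or let $m=1$ and $\mathcal K=[0,\infty)$. Assume that, for some $b,c>0$,*
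$$
\log M(x)\le\tfrac12|x|^2-c\min(|x|^2,|x|^4)\qquad(x\in\mathcal K), \tag{T1}
$$
$$
|M(x+\mathrm is)|\le M(x)\,(1+|s|^2)^{-b}\qquad(x,s\in\mathbb R^m,\ |x|\le1). \tag{T2}
$$
*Then there is $t_0=t_0(m,B,b,c)$ such that, for independent copies $\xi_i$ of $\xi$, every $n$ and every vector $w$ of weights,*
$$
\mathrm P\Big[\sum_{i=1}^nw_i\xi_i\in\mathcal K_t\Big]\le\mathrm P[Z\in\mathcal K_t]\qquad\text{for all }t\ge t_0 .
$$

To check these conditions for the vectors of Section 2.2, define
$$
\rho_0:=1,\qquad \frac{\rho_{j+1}}{\rho_j}:=\frac{(2j+1)\,k(k+2)}{(k+4j)(k+4j+2)},\qquad M_k(x):=\sum_{j\ge0}\rho_j\frac{(x^2/2)^j}{j!}. \tag{3.1}
$$
Thus $\rho_1=1$ and $\rho_2=3k(k+2)/\{(k+4)(k+6)\}$.

**Lemma 3.1.** *(i) In problem (a), $M(x)=M_k(|x|)$ for real $x$.*

*(ii) In problem (b) with $q=k-1$, $M(x)\le M_k(x)$ for all $x\ge0$.*

*(iii) In both problems, (T2) holds with $b$ depending only on $k$.*

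*(iv) If $k\le4$, then (T1) holds with an absolute constant $c$, in problem (a) and in problem (b) with $q=k-1$.*

### 3.3. Lower bounds for the asymptotic size

Write $Y^{(N)}:=N^{-1/2}(\xi_1+\dots+\xi_N)$. Along a subsequence of sample sizes, a single smooth density can make a Poisson number of observations share almost all the weight, nearly equally. This yields the following bounds.

**Proposition 3.3.** *Let the null hypothesis and Assumption (A) hold, in either problem. Then:*

*(i) for every $\gamma>0$,*
$$
\mathfrak s(\alpha;\mathcal G_a^{4-})\ge\sum_{N\ge1}e^{-\gamma}\frac{\gamma^N}{N!}\,\mathrm P\big[Y^{(N)}\in\mathcal K_{t_\alpha}\big];
$$

*(ii) as $\alpha\to0$, both $\mathfrak s(\alpha;\mathcal G_a^{4-})$ and $\mathfrak s(\alpha;\mathcal G^2)$ equal $\alpha^{1/v+o(1)}$.*

## 4. Pseudo-Gaussian tests for eigenvectors

### 4.1. The dimension threshold

Put $v_k:=\sup_{x>0}2x^{-2}\log M_k(x)$.

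**Proposition 4.1.** *Let $\mathcal H_0^\beta$ and Assumption (A) hold. For the test based on either $Q_{\rm Tyler}$ or $Q_{\mathcal N*}$:*

*(i) there is an absolute constant $\alpha_0>0$ such that, for $k\le4$ and $\alpha\le\alpha_0$, $\ \mathfrak s(\alpha;\mathcal G^2)=\alpha$;*

*(ii) for $k\ge5$, $\ \mathfrak s(\alpha;\mathcal G_a^{4-})>\alpha$ whenever $\chi^2_{k-1,1-\alpha}>k+1$, hence for every $\alpha\le0.1$;*

*(iii) for $k\ge5$, $v_k>1$, and the size over $\mathcal G_a^{4-}$ or $\mathcal G^2$ is $\alpha^{1/v_k+o(1)}$ as $\alpha\to0$;*

*(iv) as $k\to\infty$, $v_k\to\infty$, and $\liminf_k\mathfrak s(\alpha;\mathcal G_a^{4-})\ge1/2$ for each fixed $\alpha$;*

*(v) for every $k\ge2$, there is $G\in\mathcal G_a^{2-}$ under which the rejection probability has upper limit one, whatever the level.*

By (iii), the ratio of the true size to the nominal level is unbounded as soon as $k\ge5$. By (v), finite variances in (i) cannot be replaced by any moment of lower order.

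### 4.2. Student and other regularly varying tails

The failure is not confined to specially constructed densities. For $2<\nu<4$, let
$$
F_{k,\nu}(y):=\sum_{j\ge0}\rho_j\,(-\nu/4)_j\,\frac{y^j}{j!}.
$$
All coefficients after the first are negative, so $F_{k,\nu}$ has a unique positive zero, which we denote by $y_{k,\nu}$.

**Proposition 4.2.** *Let $\mathcal H_0^\beta$ and Assumption (A) hold, and let $\mathrm P[d>r]$ be regularly varying with index $-\nu$, where $2<\nu<4$. Then:*

*(i) the rejection probability converges to a limit $\mathfrak r(\alpha)$, and*
$$
\liminf_{\alpha\to0}\frac{\log\mathfrak r(\alpha)}{\log\alpha}=y_{k,\nu};
$$

*(ii) $\mathfrak r(\alpha)/\alpha\to0$ if $F_{k,\nu}(1)>0$, and $\limsup_{\alpha\to0}\mathfrak r(\alpha)/\alpha=\infty$ if $F_{k,\nu}(1)<0$;*

*(iii) for $\nu=3$, the first case occurs when $k\le6$ and the second when $k\ge7$.*

### 4.3. Recalibration

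Under finite variances, the failure comes from the chi-square critical value alone. Let $\hat w_i:=\hat d_i^{\,2}/(\sum_l\hat d_l^{\,4})^{1/2}$, and let $\xi_1^*,\dots,\xi_n^*$ be simulated copies of $\xi$, independent of the data.

**Proposition 4.3.** *Let $\mathcal H_0^\beta$ and Assumption (A) hold. For every $k\ge2$ and $G\in\mathcal G^2$, the conditional $p$-value*
$$
\mathrm P\Big[\,\big|\textstyle\sum_i\hat w_i\xi_i^*\big|^2>Q\ \Big|\ X_1,\dots,X_n\Big]
$$
*is asymptotically uniform on $(0,1)$.*

## 5. Pseudo-Gaussian tests for eigenvalues

Problem (b) is one-sided, and $\xi$ is in general skewed. The answer therefore depends on $q$ as well as on $k$.

**Proposition 5.1.** *Consider the test based on $T$, under $\mathcal H_0^\Lambda$ and Assumption (A). Then:*

*(i) there is an absolute constant $\alpha_0>0$ such that, if $q=k-1$ and $k\le4$, then $\mathfrak s(\alpha;\mathcal G^2)=\alpha$ for all $\alpha\le\alpha_0$, all $p$ and all null $\Sigma$;*

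*(ii) if $q=1$ and $k\ge3$, then $\mathfrak s(\alpha;\mathcal G_a^{4-})>\alpha$ for all $\alpha\le0.15$, all $p$ and all null $\Sigma$;*

*(iii) for every pair $(k,q)$ not covered by (i), there are $p$ and a null $\Sigma$ for which $\mathfrak s(\alpha;\mathcal G_a^{4-})/\alpha\to\infty$ as $\alpha\to0$.*

## 6. Comparison with rank-based tests

All our counterexamples have finite Fisher information. By Propositions 6.2 and 6.3 of HPV, the signed-rank tests keep their asymptotic level under them. The validity advantage of ranks is thus real for eigenvectors when $k\ge5$, and for the share of the first component when $k\ge3$.

In the cases covered by Propositions 4.1(i) and 5.1(i), under finite variances and at small levels, the advantage is one of power. Indeed, if $\mathrm Ed^4=\infty$, Propositions 3.1(ii) and 3.2 show that the asymptotic power of the pseudo-Gaussian tests against root-$n$ alternatives is at most $\alpha$.

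HPV observe some overrejection by the eigenvector tests for $k=3$ and $t_3$ data, with $n=100$ and $\alpha=0.05$. Our positive results are asymptotic and concern sufficiently small levels, so they do not contradict those figures. Finding the largest admissible $\alpha_0$ remains open.

## Appendix

**Proof of Proposition 3.1.** By invariance, we may take $\theta=0$, $\beta=I_k$ and $\mathrm Ed^2=k$, and $\beta^0=e_1$ in problem (a). Put
$$
\varepsilon_n:=\frac1n\Big(\sum_id_i^4\Big)^{1/2},\qquad s_n:=\frac1{nk}\sum_id_i^2,\qquad W:=\sum_iw_i\big(U_iU_i'-k^{-1}I_k\big).
$$
Almost surely, $s_n\to1$ and $\max_id_i^2/n\to0$, so $\varepsilon_n\to0$. The Cauchy–Schwarz inequality gives $\varepsilon_n\ge ks_nn^{-1/2}$. Conditioning on the $d_i$ gives $\mathrm E\operatorname{tr}W^2\le1$. Since $\bar X\bar X'=O_{\rm P}(n^{-1})$,
$$
S=s_n\Lambda+\varepsilon_n\big(\Lambda^{1/2}W\Lambda^{1/2}+o_{\rm P}(1)\big). \tag{A.1}
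$$
In particular $S\to\Lambda$ in probability. Hence $|\hat d_i-d_i|\le\delta_n(d_i+1)$ for all $i$, where $\delta_n=o_{\rm P}(1)$. As $\sum_id_i^4\ge nk^2s_n^2$, we obtain
$$
\sum_i(\hat d_i-d_i)^4=o_{\rm P}\Big(\sum_id_i^4\Big),\qquad \frac{1+\hat\kappa}n=\frac{\varepsilon_n^2\,(1+o_{\rm P}(1))}{k(k+2)}. \tag{A.2}
$$

If $\lambda_q>\lambda_{q+1}$, the sum of the $q$ largest eigenvalues is a smooth function near $\Lambda$. Its gradient at multiples of $\Lambda$ is the projection on the first $q$ coordinates. Therefore
$$
\sum_{j\le q}\lambda_{j;S}=\sum_{j\le q}S_{jj}+O_{\rm P}(\varepsilon_n^2). \tag{A.3}
$$
In problem (b), the term $s_n\Lambda$ contributes nothing to the numerator of $T$, by the null hypothesis. Thus (A.1)–(A.3) give $T=\sqrt{k(k+2)/2}\sum_j\mu_jW_{jj}+o_{\rm P}(1)=Y_n+o_{\rm P}(1)$.

In problem (a), let $y:=(S-\lambda_{1;S}I_k)e_1$. Both statistics have the form
$$
\frac n{(1+\hat\kappa)\lambda_{1;S}}\;y'\Big(\sum_{j\ge2}\lambda_{j;S}^{-1}u_ju_j'\Big)y,
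$$
with $u_j=\beta_{j;S}$ or $u_j=\tilde\beta_j$. For $j\ge2$, $\beta_{j;S}'e_1=o_{\rm P}(1)$, so $\tilde\beta_j-\beta_{j;S}=o_{\rm P}(1)$. In both cases the middle matrix therefore converges to $\operatorname{diag}(0,\lambda_2^{-1},\dots,\lambda_k^{-1})$. By (A.1) and (A.3) with $q=1$, we have $y_1=o_{\rm P}(\varepsilon_n)$ and $y_j=\varepsilon_n(\sqrt{\lambda_1\lambda_j}\,W_{j1}+o_{\rm P}(1))$ for $j\ge2$. Hence $Q=k(k+2)\sum_{j\ge2}W_{j1}^2+o_{\rm P}(1)$, which is (i).

If $\mathrm Ed^4=\infty$, then $n^{1/2}\varepsilon_n\to\infty$. A perturbation of order $n^{-1/2}$ is then absorbed in the remainder of (A.1), and (ii) follows.

For (iii), Lemma 3.1(i) and rotational invariance give
$$
\mathrm E|Y_n|^4=m(m+2)\Big(1+(\rho_2-1)\,\mathrm E\sum_iw_i^4\Big).
$$
No integer $k$ has $\rho_2=1$, and $|Y_n|^4$ is uniformly integrable because $v<\infty$. A chi-square limit thus forces $\max_iw_i\to0$ in probability. The converse follows from the Lindeberg theorem, applied conditionally on the weights. Finally, for i.i.d. positive variables $V_i$, $\max_iV_i/\sum_iV_i\to0$ in probability if and only if $\mathrm E[V1\{V\le r\}]$ is slowly varying (O'Brien, 1980). Take $V_i=d_i^4$. ∎

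**Proof of Proposition 3.2.** We may assume that $c<1$. The constants $C$ depend only on $(m,B,b,c)$, and we increase $t_0\ge1$ finitely many times. Put $Y:=\sum_iw_i\xi_i$ and $L(z):=\log M(z)-z'z/2$. Let
$$
t_*:=\inf\Big\{t>0:\sum_{i:\,w_it>1}w_i^2>\tfrac12\Big\}<\infty .
$$
We compare tails beyond $t_*$, and densities below $t_*$.

*Step 1: $t>t_*$.* For $x\in\mathcal K$ with $|x|=t$, (T1) gives $\mathrm Ee^{x'Y}\le e^{(1-c)t^2/2}$. Choose a finite set of unit vectors $u\in\mathcal K$ such that $\max_uu'y\ge(1-c/4)|y|$ for all $y\in\mathcal K$. Markov's inequality with $x=tu$ yields
$$
\mathrm P[Y\in\mathcal K_t]\le C\,e^{-t^2/2-ct^2/4}.
$$
For $t\ge t_0$, this is at most $\mathrm P[Z_1>t]\le\mathrm P[Z\in\mathcal K_t]$. By right-continuity, the conclusion also holds at $t=t_*$ when $t_*\ge t_0$.

*Step 2: an inversion formula.* Let $x\in\mathcal K$ satisfy $t_0\le t:=|x|<t_*$, and define
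$$
H(s):=e^{-\mathrm ix's}\prod_i\frac{M(w_i(x+\mathrm is))}{M(w_ix)},\qquad \Delta:=-\sum_iL(w_ix)\ge0 .
$$
Each factor has modulus at most one. The indices with $w_it\le1$ carry at least half of $\sum_iw_i^2$. If $A$ is any upper bound for their weights, (T2) and the concavity of the logarithm give
$$
|H(s)|\le(1+A^2|s|^2)^{-b/(2A^2)}. \tag{A.4}
$$
With $A=1/t$, the right-hand side decreases in $t$ and is integrable for large $t$. Fourier inversion of the tilted law then shows that $Y$ has a continuous density $f$, and that
$$
\frac{f(x)}{\phi(x)}=e^{-\Delta}J,\qquad J:=(2\pi)^{-m/2}\int H(s)\,ds,\qquad |J|\le C_0,
$$
where $C_0\ge1$ depends only on $m$ and $b$. If $\Delta\ge\log C_0$, we already have $f(x)\le\phi(x)$.

*Step 3: the case $\Delta<\log C_0$.* From now on, let $A:=\max_iw_i$. By (T1), $At\le K$ for a constant $K$. Let $\kappa$ be the largest absolute value of a third-order moment of $\xi$. We claim that
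$$
\kappa|y|^3+|y|^4\le-C\,L(y)\qquad(y\in\mathcal K,\ |y|\le K). \tag{A.5}
$$
The bound on $|y|^4$ follows from (T1). Next, $L(y)=\mathrm E(y'\xi)^3/6+O(|y|^4)$, so (T1) forces $\mathrm E(y'\xi)^3\le0$ on $\mathcal K$. If $\mathcal K=\mathbb R^m$, this gives $\kappa=0$. If $\mathcal K=[0,\infty)$, it gives $\kappa y^3/6\le-L(y)+Cy^4$. This proves (A.5).

Put $\sigma_j:=\sum_iw_i^j$. Summing (A.5) over $y=w_ix$ gives
$$
D:=\kappa\sigma_3t^3+\sigma_4t^4\le C\Delta\le C .
$$

On $\{|\operatorname{Re}z|\le K+1,\ |\operatorname{Im}z|\le1/B\}$, the real part of $M$ is bounded away from zero, so $L$ is holomorphic and bounded there. Cauchy's estimates and Taylor's formula give $|\nabla L(z)|\le C(\kappa|z|^2+|z|^3)$ for $|\operatorname{Re}z|\le K$ and $|\operatorname{Im}z|\le1/(2B)$.

Let $\delta\le\min(1,1/(2B))$. For $|s|\le\delta/A$, we can write $H(s)=e^{-|s|^2/2+R(s)}$, where
$$
R(s):=\sum_i\big\{L(w_i(x+\mathrm is))-L(w_ix)\big\},\qquad |R(s)|\le C|s|\big\{\kappa\sigma_3(t+|s|)^2+\sigma_4(t+|s|)^3\big\}.
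$$
Using $t\ge1$, $\sigma_3\le A$ and $\sigma_4\le A^2$, we deduce the two bounds
$$
|R(s)|\le C\,\frac Dt\,(1+|s|)^4,\qquad |R(s)|\le C|s|+C\delta|s|^2 .
$$
Fix $\delta$ so that $C\delta\le1/4$ in the second one. Since $|e^R-1|\le|R|e^{|R|}$,
$$
\int_{|s|\le\delta/A}\big|H(s)-e^{-|s|^2/2}\big|\,ds\le C\,\frac Dt .
$$
Because $A\le K/t_0$ is small, (A.4) gives
$$
\int_{|s|>\delta/A}\big(|H(s)|+e^{-|s|^2/2}\big)\,ds\le CA^{-m}e^{-1/(CA^2)}\le CA^4\le C\sigma_4\le C\,\frac Dt .
$$
Consequently $|J-1|\le C\Delta/t\le\Delta$ for $t\ge t_0$, and $f(x)/\phi(x)\le e^{-\Delta}(1+\Delta)\le1$.

*Conclusion.* For $t\ge\max(t_0,t_*)$, use Step 1. For $t_0\le t<t_*$, integrate the inequality $f\le\phi$ over $\{x\in\mathcal K:t<|x|<t_*\}$ and add the bound of Step 1 at $t_*$. The sphere of radius $t_*$ carries no mass, since $Y$ has a density. ∎

**Proof of Lemma 3.1.** (i) The vector $\xi$ is rotationally invariant and symmetric. Writing a standard normal $k$-vector as its norm times $U$ gives
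$$
\mathrm E(U_1U_2)^{2j}=\frac{\{(2j-1)!!\}^2}{k(k+2)\cdots(k+4j-2)} .
$$
So the $2j$th moment of a coordinate of $\xi$ is $\rho_j\,(2j-1)!!$, which proves (i).

(ii) Let $V$ be Dirichlet with parameters $a_1,\dots,a_k$ of sum $a$, and let $\mu$ be real. The gamma representation of $V$ gives
$$
\mathrm Ee^{x\mu'V}=\sum_{l\ge0}\frac{h_l\,x^l}{(a)_l},\qquad\text{where}\quad\sum_{l\ge0}h_lz^l=\prod_j(1-\mu_jz)^{-a_j}. \tag{A.6}
$$
The vector $V=(U_1^2,\dots,U_k^2)'$ corresponds to $a_j=1/2$.

Select three entries of $\mu$, with elementary symmetric functions $E_1,E_2,E_3$, and vary $E_3$ while keeping $E_1$ and $E_2$ fixed. This preserves $\sum_j\mu_j$ and $\sum_j\mu_j^2$. The three selected factors in (A.6) have product $(1-E_1z+E_2z^2-E_3z^3)^{-1/2}$. Differentiating in $E_3$ multiplies the generating function by $z^3/2$ and raises the three selected parameters by one. If $V^+$ is Dirichlet with these new parameters, then, as long as the entries stay real,
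$$
\frac{\partial}{\partial E_3}\mathrm Ee^{x\mu'V}=\frac{x^3}{2\,(k/2)_3}\,\mathrm Ee^{x\mu'V^+}\ge0\qquad(x\ge0).
$$

When $q=k-1$, exactly one entry of $\mu$ is negative. Select it together with two positive entries, so that $E_3<0$, and increase $E_3$ to zero. While $E_3<0$, the cubic $u^3-E_1u^2+E_2u-E_3$ is positive at zero and nonpositive at the original positive roots. It therefore keeps one negative and two positive roots. At $E_3=0$ one root vanishes, and a negative entry remains because $\sum_j\mu_j=0$.

After at most $k-2$ such moves, $\mu$ is a permutation of $(1,-1,0,\dots,0)/\sqrt2$. Since $(U_1^2-U_2^2)/2$ has the same law as $U_1U_2$, the corresponding transform is $M_k$.

(iii) In problem (a), rotate so that $s'\xi=|s|\sqrt{k(k+2)}\,U_1U_2$. In problem (b), relabel so that $\mu_1$ and $\mu_2$ are the largest and smallest entries; then $\mu_1-\mu_2\ge k^{-1/2}$. Write $(U_1,U_2)=r(\cos\vartheta,\sin\vartheta)$, and condition on everything but $\vartheta$.

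Up to an additive constant, the phase $s'\xi$ is a sinusoid in $2\vartheta$ with amplitude at least $|s|r^2/C$. For $|x|\le1$, the factor $e^{x'\xi}$ and its derivative in $\vartheta$ are bounded. Van der Corput's lemma gives
$$
|M(x+\mathrm is)|\le C|s|^{-1/2}\,\mathrm Er^{-1}\le C|s|^{-1/2}.
$$
The expectation is finite because $r^2$ is Beta$(1,(k-2)/2)$, or $r=1$ if $k=2$.

Now $\varphi(s):=M(x+\mathrm is)/M(x)$ is a characteristic function, and $M(x)\ge1$. So there is $s_0=s_0(k)$ with $|\varphi(s)|\le(1+|s|^2)^{-1/8}\le1/2$ for $|s|\ge s_0$. Iterating $1-|\varphi(2s)|^2\le4(1-|\varphi(s)|^2)$ gives $1-|\varphi(s)|^2\ge3|s|^2/(16s_0^2)$ for $|s|<s_0$. Thus (T2) holds with $b=\min\{1/8,\,3/(32s_0^2)\}$.

(iv) For $j\ge1$, (3.1) shows that
$$
\rho_{j+1}<\rho_j\iff k^2-2k-4<8j. \tag{A.7}
$$
If $k\le4$, we therefore have $\rho_j\le\rho_2\le9/10$ for all $j\ge2$. Hence $M_k(x)\le e^{x^2/2}-x^4/80$, which gives (T1) on bounded sets. For large $|x|$, use $\log M(x)\le B|x|$. ∎

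**Proof of Proposition 3.3.** (i) Fix $\omega>0$. Put $n_l:=2^{l^2}$ and $r_l:=(n_l\,l!)^{1/2}$. Let $d^2=\varrho\,e^{\omega g}$, where $g$ is standard normal and independent of $\varrho$. For $l\ge l_0$, let $\varrho=r_l$ with probability $\gamma/n_l$; otherwise let $\varrho=1$. The index $l_0$ is chosen so that these probabilities sum to less than one.

For $0<s<2$, $\sum_lr_l^s/n_l<\infty$, so $d$ has finite moments of all orders below four. The law of $X$ is a mixture of dilations, by factors at least one, of a law with lognormal radius. Fisher information is convex in the density, and neither the location nor the scale information increases under such dilations. Hence $G\in\mathcal G_a^{4-}$.

Take $n=n_l$ and let $l\to\infty$. Then:

- the number $N_l$ of observations with $\varrho=r_l$ is asymptotically Poisson$(\gamma)$;
- with probability tending to one, no observation has $\varrho>r_l$;
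- the sum of $d_i^4$ over the observations with $\varrho<r_l$ has mean at most $Cn_l(1+\sum_{j<l}j!)=o(r_l^2)$.

Given $N_l=N\ge1$, the squared weights of all other observations thus sum to $o_{\rm P}(1)$. So $Y_n$ converges in law to
$$
\Big(\sum_{i\le N}e^{2\omega g_i}\Big)^{-1/2}\sum_{i\le N}e^{\omega g_i}\xi_i ,
$$
which in turn converges to $Y^{(N)}$ as $\omega\to0$. The set $\mathcal K_{t_\alpha}$ is open. Proposition 3.1, the portmanteau theorem and Fatou's lemma now give (i).

(ii) For all weights and all $x\in\mathcal K$, $\mathrm E\exp(x'\sum_iw_i\xi_i)\le e^{v|x|^2/2}$. A finite net, as in Step 1 above, gives
$$
\mathrm P[Y_n\in\mathcal K_t]\le C_\epsilon\, e^{-(1-\epsilon)t^2/(2v)}
$$
for every $\epsilon>0$ and all $n$. Since $t_\alpha^2\sim2\log(1/\alpha)$, Proposition 3.1 yields the upper bound.

For the lower bound, let $I$ be the Cramér rate function of $e_1'\xi$. By convex duality, $\inf_{y>0}2I(y)/y^2=1/v$. Choose $0<y'<y$ with $2I(y)/y'^2\le1/v+\epsilon$, and put $N:=\lceil t_\alpha^2/y'^2\rceil$. By Cramér's theorem,
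$$
\mathrm P\big[Y^{(N)}\in\mathcal K_{t_\alpha}\big]\ge\mathrm P\Big[N^{-1}\sum_{i\le N}e_1'\xi_i>y'\Big]\ge e^{-NI(y)+o(N)}\ge\alpha^{1/v+\epsilon+o(1)} .
$$
Apply (i) with $\gamma=N$, keeping only the $N$th term. Its Poisson probability is of order $N^{-1/2}$, which does not affect the exponent. ∎

**Proof of Proposition 4.1.** (i) By Lemma 3.1, Proposition 3.2 applies with an absolute $t_0$. Choose $\alpha_0$ so that $t_{\alpha_0}>t_0$ for $k=2,3,4$. For $t_0<t<t_\alpha$, Proposition 3.1 and conditioning on the weights give
$$
\limsup_n\mathrm P[Q>t_\alpha^2]\le\limsup_n\mathrm P[|Y_n|>t]\le\mathrm P[|Z|>t].
$$
Let $t\uparrow t_\alpha$. The Gaussian law attains the value $\alpha$.

(ii) The vector $\xi$ is bounded and symmetric, and (T2) implies Cramér's condition. The Edgeworth expansion (Bhattacharya and Rao, 1976, Section 20) therefore gives
$$
\mathrm P\big[|Y^{(N)}|>t\big]=\mathrm P[|Z|>t]+\frac{\rho_2-1}{8N}\int_{|x|>t}(\nabla^2)^2\phi(x)\,dx+o(N^{-1}),
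$$
where $\nabla^2$ is the Laplacian. Since $\nabla^2\phi=(|x|^2-m)\phi$, the divergence theorem shows that the integral is a positive multiple of $t^2-m-2$.

For $k\ge5$, we have $\rho_2>1$. If also $t_\alpha^2>m+2=k+1$, there are $c_1>0$ and $N_0$ such that $\mathrm P[|Y^{(N)}|>t_\alpha]\ge\alpha+c_1/N$ for $N\ge N_0$. The Poisson$(\gamma)$ probability of $\{N<N_0\}$ is exponentially small in $\gamma$. For large $\gamma$, the bound in Proposition 3.3(i) thus exceeds $\alpha$.

It remains to cover $\alpha\le0.1$. With $h:=m/2+1\ge3$,
$$
\mathrm P[\chi^2_m>m+2]=\mathrm P[\chi^2_{m+2}>m+2]-\frac{h^he^{-h}}{\Gamma(h+1)}\ge e^{-1}-(6\pi)^{-1/2}>0.13 .
$$
Here we used Stirling's bound, and the fact that a variable with a log-concave density exceeds its mean with probability at least $e^{-1}$.

(iii) Since $\log M_k(x)=x^2/2+(\rho_2-1)x^4/8+O(x^6)$, we have $v_k>1$. Apply Proposition 3.3(ii).

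(iv) As $k\to\infty$, $\rho_j$ increases to $(2j-1)!!$. Hence $M_k(1)\to\infty$, and $v_k\to\infty$.

For fixed $N$, the first coordinates of $N$ independent uniform directions, multiplied by $\sqrt k$, become independent standard normal variables. The Gram matrix of their remaining parts tends to $I_N$. So $|Y^{(N)}|^2/k$ converges in law to $\chi^2_N/N$, while $t_\alpha^2/k\to1$. Apply Proposition 3.3(i) and Fatou's lemma, then let $\gamma\to\infty$, using $\mathrm P[\chi_N^2>N]\to1/2$.

(v) Take $\theta=0$ and $n_l:=2^{l^6}$. Let $d^2=\varrho\,e^g$, with $g$ standard normal and independent of $\varrho$. For $l\ge l_0$, with probability $l/n_l$, the observation is "of level $l$": then $\log(\varrho/n_l)$ is uniform on $[l^5,l^5+l^3]$. Otherwise $\varrho=1$. As in the proof of Proposition 3.3, $G\in\mathcal G_a^{2-}$.

Take $n=n_l$. With probability tending to one, there is no observation of a higher level, and between $1$ and $2l$ observations of level $l$. Given their number, their values of $\log d^2$ have densities bounded by $l^{-3}$. These values are therefore pairwise more than $\sqrt l$ apart, except with probability $O(l^{-1/2})$. The remaining $d_i^2$ have a sum with mean $o(n_le^{l^5})$.

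It follows that the ratio of the largest $d_i^2$ to the sum of all the others tends to infinity in probability. Consequently $S/\lambda_{1;S}=uu'+o_{\rm P}(1)$, where $u$ is the direction of the corresponding observation. The law of $u$ does not depend on $n$, and almost surely $0<|u'\beta^0|<1$. In particular $\lambda_{1;S}/\lambda_{2;S}\to\infty$ in probability.

Since $\hat d_i^{\,2}\le n$ and $\sum_i\hat d_i^{\,2}=nk$, we always have $1+\hat\kappa\le n/(k+2)$. Therefore
$$
\frac{Q_{\rm Tyler}}{k+2}\ge\frac{\lambda_{1;S}}{\lambda_{2;S}}\big(1-(\beta_{1;S}'\beta^0)^2\big)-2,\qquad
\frac{Q_{\mathcal N*}}{k+2}\ge\frac{\lambda_{1;S}}{\lambda_{2;S}}\,\Big|(I_k-\beta^0\beta^{0\prime})\frac S{\lambda_{1;S}}\beta^0\Big|^2 .
$$
Both right-hand sides tend to infinity in probability along $(n_l)$. ∎

**Proof of Proposition 4.2.** Put $\tau:=\nu/4<1$. Let $V_1>V_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $r^{-1-\tau}dr$, and let $V:=\sum_iV_i$. The tail of $d^4$ is regularly varying with index $-\tau$. Hence the ordered squared weights converge in law, in $\ell^1$, to $(V_i/V)$ (LePage, Woodroofe and Zinn, 1981). Therefore $Y_n$ converges in law to
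$$
Y_\infty:=V^{-1/2}\sum_iV_i^{1/2}\xi_i .
$$
This vector has a density, since $\xi$ has one. So $\mathfrak r(\alpha)=\mathrm P[|Y_\infty|>t_\alpha]$.

Write $\eta:=e_1'Y_\infty$. For $x>0$, define
$$
A(x):=\int_0^\infty\big(1-M_k(x\sqrt r)e^{-r}\big)r^{-1-\tau}dr,\qquad B(x):=\int_0^\infty M_k(x\sqrt r)e^{-r}r^{-\tau}dr .
$$
Both integrals converge absolutely. Conditioning on the $V_i$, then using the exponential and Mecke formulas for Poisson processes, we get for $u>0$
$$
\mathrm E\big[Ve^{x\sqrt{uV}\eta-uV}\big]=\mathrm E\Big[V\prod_iM_k\big(x\sqrt{uV_i}\big)e^{-uV_i}\Big]=B(x)\,u^{\tau-1}e^{-u^\tau A(x)} .
$$
Integrate over $u$, and put $h(y):=\int_0^\infty e^{y\sqrt r-r}dr$. By Tonelli's theorem,
$$
\mathrm Eh(x\eta)<\infty\iff A(x)>0 .
$$
Termwise integration gives $A(x)=-\Gamma(-\tau)F_{k,\nu}(x^2/2)$, where $-\Gamma(-\tau)>0$. Moreover, $\log h(y)\sim y^2/4$ as $y\to\infty$, and $h\le1$ on $(-\infty,0]$. Since $\eta$ is symmetric, it follows that $\sup\{a:\mathrm Ee^{a\eta^2}<\infty\}=y_{k,\nu}/2$. Equivalently,
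$$
\limsup_{t\to\infty}t^{-2}\log\mathrm P[|\eta|>t]=-y_{k,\nu}/2 .
$$
By rotational invariance, $\mathrm P[|\eta|>t]\le\mathrm P[|Y_\infty|>t]\le C_\epsilon\mathrm P[|\eta|>(1-\epsilon)t]$. This proves (i). Part (ii) follows because $F_{k,\nu}$ is decreasing on $(0,\infty)$.

For (iii), let $\tau=3/4$, and put $c_j:=-(-\tau)_j/\{(1-\tau)j!\}>0$ for $j\ge2$. The binomial series gives $\sum_{j\ge2}c_j=1$, and
$$
F_{k,3}(1)=(1-\tau)\Big(1-\sum_{j\ge2}c_j\rho_j\Big).
$$
Each $\rho_j$, $j\ge2$, increases with $k$, so it suffices to treat $k=6$ and $k=7$. The terms needed are rational; their rounded values are as follows.

| $j$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $c_j$ | 0.3750 | 0.1563 | 0.0879 | 0.0571 | 0.0405 | |
| $\rho_j$, $k=6$ | 1.2000 | 1.2857 | 1.2000 | 0.9818 | 0.7121 | 0.4629 |
| $\rho_j$, $k=7$ | 1.3217 | 1.6327 | 1.8045 | 1.7794 | | |

For $k=7$, the terms with $j\le5$ already sum to more than $1.01$. For $k=6$, the terms with $j\le6$ sum to less than $0.842$. By (A.7), the other terms sum to at most $\rho_7\sum_{j\ge7}c_j<0.463\times0.284<0.132$. The total is less than one. ∎

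**Proof of Proposition 4.3.** Put $\Psi_w(t):=\mathrm P[|\sum_iw_i\xi_i|>t]$. We first show that these functions are uniformly equicontinuous.

Otherwise, along some sequence of weights, spherical shells of vanishing width would keep a probability bounded away from zero. Their radii are bounded, by Chebyshev's inequality. If $\max_iw_i\to0$ along a subsequence, this contradicts the central limit theorem. If not, condition on all summands but the one with the largest weight. Then $\xi$ would fall in sets of vanishing volume with probability bounded away from zero. This is impossible, because $\xi$ has a density.

By (A.2), $\sum_i(\hat w_i-w_i)^2=o_{\rm P}(1)$. Coupling the two sums through the same $\xi_i^*$, and using equicontinuity, we get $\sup_t|\Psi_{\hat w}(t)-\Psi_w(t)|=o_{\rm P}(1)$. Proposition 3.1 then gives
$$
\Psi_{\hat w}(Q^{1/2})=\Psi_w(|Y_n|)+o_{\rm P}(1).
$$
Given the weights, $\Psi_w(|Y_n|)$ is exactly uniform. ∎

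**Proof of Proposition 5.1.** (i) By Lemma 3.1, Proposition 3.2 applies on $\mathcal K=[0,\infty)$, with constants that do not depend on $\mu$. Conclude as in Proposition 4.1(i).

(ii) By (A.6), $\mathrm E\xi^3$ is a positive multiple of $\sum_j\mu_j^3$. If $q=1$, then $\mu_1=\sum_{j\ge2}|\mu_j|$, so that $\sum_j\mu_j^3>0$ when $k\ge3$. The Edgeworth expansion reads
$$
\mathrm P\big[Y^{(N)}>t\big]=\mathrm P[Z>t]+\frac{\mathrm E\xi^3}{6\sqrt N}\,(t^2-1)\phi(t)+o(N^{-1/2}).
$$
The correction is positive for $t>1$, and $z_{0.85}>1$. Apply Proposition 3.3(i) with a large $\gamma$, as in Proposition 4.1(ii).

(iii) By Proposition 3.3(ii), it suffices to find a null spectrum with $v>1$. Take
$$
\lambda_2=\dots=\lambda_q=2,\qquad\lambda_{q+1}=\dots=\lambda_k=1,\qquad p=(k-q)/\operatorname{tr}\Lambda .
$$
As $\lambda_1\to\infty$, $\mu$ tends to the unit vector in the direction of $(k-q,0,\dots,0,-1,\dots,-1)$.

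If $q\le k-2$, then $\mathrm E\xi^3>0$ for large $\lambda_1$, so $v>1$. If $q=k-1$ and $k\ge5$, then $M(x)\to M_k(x)$ for every $x$. Since $M_k(x)>e^{x^2/2}$ for some $x>0$, again $v>1$ for large $\lambda_1$. ∎
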